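# Projection-free Online Learning Against the Best Vertex: the Strongly Convex Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free online algorithms typically play in the convex hull of structured objects, such as paths, matchings or rank-one matrices. For strongly convex losses and one linear optimization per round, the best known dimension-free regret on general sets is $O(T^{2/3})$. We ask whether competing with the structured objects themselves is easier, and show that it is.

If the feasible set lies in a centered ball of radius $R$, we obtain regret $O(\sqrt T+(R^2-\|u\|^2)^{1/3}T^{2/3})$ against a comparator $u$. This is $O(\sqrt T)$ for all the objects above. On every 0/1 polytope, we obtain regret against the best vertex that is independent of both $T$ and the dimension. If the comparator lies on an enclosing sphere whose center is unknown, we obtain $O(T^{3/5})$. The algorithms are deterministic, and the losses may be nonsmooth and adaptive. For general sets we prove matching lower bounds against all randomized learners.

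## 1 INTRODUCTION

For many feasible sets in machine learning, minimizing a linear function is much cheaper than projecting. The Online Frank-Wolfe method (OFW) of Hazan and Kale [10] makes one call to a linear optimization oracle per round and has regret $O(T^{3/4})$ on convex losses. This rate was recently shown to be optimal in high dimension [1, 12, 15].

For strongly convex losses, Garber and Kretzu [7], and also Wan and Zhang [14], obtained $O(T^{2/3})$. Faster rates are known under global assumptions on the set. These include strongly convex sets [11, 14], and polytopes if the bound may depend on the dimension and on the polytope's geometry [6].

The sets that motivate [7] are convex hulls of paths, matchings, spanning trees and rank-one matrices. A natural benchmark is therefore the best *single* path, matching, tree or rank-one matrix. For linear losses this is the usual benchmark, but for strongly convex losses the two differ. The analysis of [7] does not distinguish them, since it tracks the regularized leader and bounds the error of every step by the diameter of the set. This leads to our question:

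*With strongly convex losses, must a projection-free learner pay $T^{2/3}$ to compete with the best vertex?*

It need not. In each example above, the extreme points lie on a common sphere. We call a feasible point on the boundary of an enclosing ball a *contact point*, and we determine the optimal dimension-free regret against such points and points near them. The learner still plays in the convex hull. When the best point in hindsight is a contact point, our bounds apply to the usual regret, whatever the intermediate leaders were.

**Table 1.** Regret for strongly convex losses with $O(1)$ oracle calls per round. The Lipschitz constant, strong convexity parameter and radius are treated as constants. Terms are defined in Section 2.2.

| REFERENCE | SET | COMPARATOR | REGRET |
|---|---|---|---|
| [7, 14] | any | any | $O(T^{2/3})$ |
| [14] | strongly convex | any | $O(\sqrt T)$ |
| [6] | polytope | any | $O(\log T)$, dimension-dependent |
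| Thms. 1, 4(a) | any | spread $\omega$ | $\Theta(\sqrt T+\omega^{2/3}T^{2/3})$ |
| Thms. 2, 4(b) | any | contact point, unknown center | $\Theta(T^{3/5})$ |
| Thms. 3, 4(c) | any | $\Delta$-isolated contact point | $\Theta(\min\{\sqrt T,\Delta^{-2}\})$ |
| Thm. 3 | 0/1 polytope | vertex | $O(1)$ |
| Cor. 1 | nuclear norm ball | rank $k$ | $O(\sqrt{kT})$ |

The guarantees against contact points can be combined with $O(T^{2/3})$ regret against every other point (Corollary 2). They also require a change of algorithm. OFW commutes with translations, and we show that every such method can incur $\Omega(T^{3/5})$ against a contact point.

Several ingredients come from earlier work. Garber and Wolf [9] observed that on a sphere or a 0/1 polytope, finding the *nearest* vertex is a linear optimization problem. They used this for offline smooth minimization, and related offline methods appear in [2, 5]. Greedy Q-aggregation [4] uses strong convexity to compete with the best element of a dictionary in regression. Enclosing spheres appear in [13], for stochastic losses and with projections. Keeping an infeasible gradient iterate and pulling it toward a feasible one follows [8]. Our hard instances adapt the chain of [15] and the feasibility argument of [1, 12].

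The reason for the improvement is as follows. On round $t$, a Frank-Wolfe step of size $\sigma$ is applied to an isotropic quadratic with curvature of order $t$. Moving slowly costs about $1/(t\sigma)$ in regret. Ignoring the quadratic term when choosing the vertex costs $t\sigma^2$ times the squared diameter. Balancing the two gives $\sigma=t^{-2/3}$ and regret $T^{2/3}$.

On a sphere, however, an isotropic quadratic is a linear function, so the same oracle call can minimize it exactly. The diameter is then replaced by the distance to the comparator, and strong convexity pays for that term as long as $t\sigma^2\lesssim1$. This permits $\sigma=t^{-1/2}$.

## 2 PRELIMINARIES

### 2.1 Online Convex Optimization

Let $\mathcal K\subset\mathbb R^n$ be convex and compact. Given $g$, the *oracle* returns an extreme point of $\mathcal K$ minimizing $g^\top x$. On round $t$ the learner may call the oracle, then plays $x_t\in\mathcal K$, and then observes a loss $f_t:\mathbb R^n\to\mathbb R$. The call in round 1 supplies a starting point.

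We assume that for all $x,y\in\mathcal K$, the subgradient $\nabla f_t(x)$ satisfies
$$\|\nabla f_t(x)\|\le G,\qquad f_t(y)\ge f_t(x)+\nabla f_t(x)^\top(y-x)+\tfrac\alpha2\|y-x\|^2.\tag{1}$$
The regret against $u\in\mathcal K$ is
$$\mathcal R_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$
The usual regret is $\mathcal R_T=\mathcal R_T(x^*)$, where $x^*$ minimizes $\sum_t f_t$ over $\mathcal K$. Our upper bounds hold for every realized loss sequence, so the adversary may be adaptive.

### 2.2 Additional Notation And Definitions

Norms are Euclidean (Frobenius for matrices), and $\mathcal B$ is the unit ball. Put $L=G/\alpha$. Adding (1) to the same inequality with $x,y$ exchanged shows that $\mathcal K$ has diameter at most $2L$.

**In all lemmas and proofs we take $G=\alpha=1$.** This amounts to measuring lengths in units of $L$ and losses in units of $GL$. The diameter and the regret of a single round are then at most 2.

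If $\mathcal K\subseteq c+R\mathcal B$, the *spread* of $u\in\mathcal K$ with respect to this ball is
$$\omega(u)=\sqrt{R^2-\|u-c\|^2}.$$
When $c$ is known, we translate it to the origin. A *contact point* is a point of $\mathcal K$ with spread zero. It is *$\Delta$-isolated* if every other extreme point of $\mathcal K$ is at distance at least $\Delta$ from it.

- For a 0/1 polytope, take $c=\frac12\mathbf 1$ and $R=\sqrt n/2$. Then $\omega(u)^2=\sum_iu_i(1-u_i)$, and every vertex is a 1-isolated contact point.
- For the spectrahedron or the unit nuclear norm ball, take $c=0$ and $R=1$. Every extreme point is a contact point.

### 2.3 Aggregation And Blocking

We use two standard reductions. Their proofs are in the appendix.

**Lemma 1** (exponential weights, see [3]). *Suppose that experts $j=0,1,\dots$, with positive prior weights $\pi_j$ summing to one, predict $x_t^j\in\mathcal K$. Play the average of the $x_t^j$ with weights proportional to $\pi_j\exp(-\frac14\sum_{i<t}f_i(x_i^j))$. Then the total loss exceeds that of expert $j$ by at most $4\ln(1/\pi_j)$.*

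**Lemma 2** (interleaved blocks, see [1, 16]). *Suppose that an algorithm starts from any given feasible point and makes at most $m$ oracle calls between consecutive plays. Suppose it guarantees $\mathcal R_t(u)\le B_u(t)$ for all $t$, where $B_u$ is nonnegative and nondecreasing. Then an algorithm with one call per round guarantees $\mathcal R_T(u)\le2mB_u(T/m)+2m$.*

## 3 COMPARATORS NEAR THE SPHERE

Algorithm 1 maintains a gradient iterate $y_t$, which may be infeasible, and a feasible point $x_t$ that follows it. The point $q_t$ is the vertex that would be needed to make $x_{t+1}=y_{t+1}$. The oracle is asked for the feasible point farthest in the direction of $q_t$, as seen from an *anchor* $c_t$.

The anchor $c_t=x_t$ gives the usual Frank-Wolfe direction. Our main result anchors at the center of the ball instead.

> **Algorithm 1: Anchored Online Frank-Wolfe**
>
> **Data:** $\alpha$, step-sizes $\sigma_t$, anchors $c_t$
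>
> Take any $x_1\in\mathcal K$ and set $y_1=x_1$. For $t=1,2,\dots$:
>
> 1. Play $x_t$ and set $\nabla_t=\nabla f_t(x_t)$.
> 2. $z_t=y_t-\frac{4}{\alpha(t+2)}\nabla_t$
> 3. $y_{t+1}=(1-\sigma_t)z_t+\sigma_tx_t$
> 4. $q_t=x_t+(y_{t+1}-x_t)/\sigma_t$
> 5. $v_t\in\operatorname{argmin}_{v\in\mathcal K}(c_t-q_t)^\top v$
> 6. $x_{t+1}=(1-\sigma_t)x_t+\sigma_tv_t$

A round uses one oracle call, one subgradient, and $O(n)$ further time and memory.

**Theorem 1.** *Let $\mathcal K\subseteq R\mathcal B$ and $0\le\omega\le2L$. Run Algorithm 1 with $c_t=0$ and*
$$\sigma_t=\min\big\{(t+3)^{-1/2},\;2(\omega/L)^{-2/3}(t+3)^{-2/3}\big\},$$
*omitting the second entry if $\omega=0$. Then for every $T$ and every $u\in\mathcal K$ with $\omega(u)\le\omega$,*
$$\mathcal R_T(u)\le GL\Big(8\sqrt T+4(\omega/L)^{2/3}T^{2/3}\Big)-\frac\alpha4\sum_{t=1}^T\|x_t-u\|^2.$$

With $\omega=0$, the algorithm needs only $\alpha$ and the center. Its regret against every contact point is at most $8G^2\sqrt T/\alpha$, whatever the radius. Part of this gain remains when the center is unknown.

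**Theorem 2.** *Let $0<R\le2L$. Run Algorithm 1 with $c_t=x_t$ and*
$$\sigma_t=\min\big\{(t+3)^{-1/2},\;2(R/L)^{-2/5}(t+3)^{-3/5}\big\}.$$
*If $u$ is a contact point of some ball of radius $R$ containing $\mathcal K$, then for every $T$,*
$$\mathcal R_T(u)\le10\,GL\Big(\sqrt T+(R/L)^{2/5}T^{3/5}\Big).$$

The analysis also covers low-rank matrices.

**Corollary 1.** *Let $\mathcal K$ be a nuclear norm ball and $1\le k\le T$. An algorithm with one oracle call per round has regret at most $18GL\sqrt{kT}$ against every $u\in\mathcal K$ of rank at most $k$.*

### 3.1 Proofs of Theorems 1 and 2

Fix $u\in\mathcal K$. The choice of $v_t$ enters the analysis only through
$$E_t=\|v_t-q_t\|^2-\|u-q_t\|^2,$$
which compares $v_t$ with the comparator as an approximation of $q_t$. Expanding around $c_t$ and using line 5 gives
$$E_t=\|v_t-c_t\|^2-\|u-c_t\|^2+2(c_t-q_t)^\top(v_t-u)\le\|v_t-c_t\|^2-\|u-c_t\|^2.\tag{2}$$

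Throughout this section we write $s=t+3$.

**Lemma 3.** *Suppose that $2/s\le\sigma_t\le s^{-1/2}$ for all $t$. For any choice of points $v_t\in\mathcal K$ in line 5,*
$$\mathcal R_T(u)+\frac14\sum_{t=1}^T\|x_t-u\|^2\le\frac32+\sum_{t=1}^T\Big(\frac4{s\sigma_t}+\frac{s\sigma_t^2}{8}E_t\Big).$$

*Proof.* Define
$$P(x,y)=\|y-u\|^2+\|y-x\|^2,\qquad\Phi_t=\frac{t+2}{8}P(x_t,y_t).$$
Fix $t$ and write $\sigma=\sigma_t$, $\theta=1/s$, $r=x_t-u$ and $d=x_t-z_t$. The hypothesis says that $\sigma^2\le\theta\le\sigma/2$.

We have $P(x_t,z_t)=\|r\|^2-2r^\top d+2\|d\|^2$. Lines 3, 4 and 6 give
$$y_{t+1}-u=r-(1-\sigma)d,\qquad x_{t+1}-y_{t+1}=\sigma(v_t-q_t),\qquad\sigma(u-q_t)=(1-\sigma)d-\sigma r.$$
Consequently,
$$\begin{aligned}P(x_{t+1},y_{t+1})&=\|r-(1-\sigma)d\|^2+\|(1-\sigma)d-\sigma r\|^2+\sigma^2E_t\\&=(1+\sigma^2)\|r\|^2-2(1-\sigma^2)r^\top d+2(1-\sigma)^2\|d\|^2+\sigma^2E_t.\end{aligned}$$
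Subtracting $(1-\theta)P(x_t,z_t)$ leaves
$$(\theta+\sigma^2)\|r\|^2-2(\theta-\sigma^2)r^\top d+(2\theta+2\sigma^2-4\sigma)\|d\|^2+\sigma^2E_t.$$
Since $\theta\ge\sigma^2$, we may apply $-2r^\top d\le\|r\|^2+\|d\|^2$. The coefficient of $\|d\|^2$ then becomes $3\theta+\sigma^2-4\sigma\le-2\sigma$. Thus
$$P(x_{t+1},y_{t+1})\le(1-\theta)P(x_t,z_t)+2\theta\|r\|^2-2\sigma\|d\|^2+\sigma^2E_t.\tag{3}$$

The function $P(x_t,\cdot)$ is convex, with gradient $2(r-2d)$ at $z_t$. By line 2,
$$P(x_t,z_t)\le P(x_t,y_t)-\frac8{t+2}\nabla_t^\top(r-2d).$$
Substituting into (3) and multiplying by $s/8$ yields
$$\Phi_{t+1}\le\Phi_t-\nabla_t^\top r+\frac14\|r\|^2+\Big(2\nabla_t^\top d-\frac{s\sigma}4\|d\|^2\Big)+\frac{s\sigma^2}8E_t.$$
The term in parentheses is at most $4/(s\sigma)$. By (1), $f_t(x_t)-f_t(u)\le\nabla_t^\top r-\frac12\|r\|^2$. Hence
$$f_t(x_t)-f_t(u)+\frac14\|r\|^2\le\Phi_t-\Phi_{t+1}+\frac4{s\sigma}+\frac{s\sigma^2}8E_t.$$
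Sum over $t$, and use $\Phi_{T+1}\ge0$ and $\Phi_1=\frac38\|x_1-u\|^2\le\frac32$. ∎

Each application of the lemma uses the estimate
$$\frac32+\sum_{t=1}^T\frac4{\sqrt{t+3}}\le\sum_{t=1}^T\frac4{\sqrt t}\le8\sqrt T.\tag{4}$$

*Proof of Theorem 1.* Since $s\ge4\ge\omega^2$, the step-sizes satisfy the hypothesis of Lemma 3. By (2), $E_t\le R^2-\|u\|^2\le\omega^2$. Therefore
$$\frac4{s\sigma_t}+\frac{s\sigma_t^2}8E_t\le4s^{-1/2}+\Big(2+\frac12\Big)\omega^{2/3}s^{-1/3}.$$
The claim follows from Lemma 3, (4), and $\sum_{t\le T}s^{-1/3}\le\frac32T^{2/3}$. ∎

*Proof of Theorem 2.* Since $s\ge4\ge R$, Lemma 3 again applies. Let $c$ be the unknown center, and put $W_t=R^2-\|x_t-c\|^2$. Then $0\le W_t\le4$. Since $\|u-c\|=R$, we also have $W_t\le2R\|x_t-u\|$.

By (2), $E_t\le\|v_t-x_t\|^2$. Line 6 gives
$$\|x_{t+1}-c\|^2=(1-\sigma_t)\|x_t-c\|^2+\sigma_t\|v_t-c\|^2-\sigma_t(1-\sigma_t)\|v_t-x_t\|^2.$$
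As $\sigma_t\le1/2$, it follows that $W_{t+1}\ge(1-\sigma_t)W_t+\frac{\sigma_t}2E_t$. Hence
$$\begin{aligned}\frac{s\sigma_t^2}8E_t&\le\frac{s\sigma_t}4(W_{t+1}-W_t)+\frac{s\sigma_t^2}4W_t\\&\le\frac{s\sigma_t}4(W_{t+1}-W_t)+\frac14\|x_t-u\|^2+\frac14R^2s^2\sigma_t^4.\end{aligned}$$

The sequence $s\sigma_t$ is nondecreasing. Summation by parts therefore bounds the sum of the first terms by $\frac14\sqrt{T+3}\,W_{T+1}\le2\sqrt T$. The second terms cancel against the left side of Lemma 3. Finally,
$$\frac4{s\sigma_t}+\frac14R^2s^2\sigma_t^4\le4s^{-1/2}+6R^{2/5}s^{-2/5}.$$
Now use (4) and $\sum_{t\le T}s^{-2/5}\le\frac53T^{3/5}$. ∎

*Proof of Corollary 1.* Take $\sigma_t=s^{-1/2}$, and let $v_t$ be a matrix nearest to $q_t$ among the members of $\mathcal K$ of rank at most $k$. Then $E_t\le0$ for every such member $u$. Lemma 3 and (4) give regret at most $8\sqrt T$.

By von Neumann's trace inequality, $v_t$ is obtained by keeping the top $k$ singular triples of $q_t$ and projecting their singular values onto an $\ell_1$ ball, as in [2]. An oracle call yields a top singular triple. Subtracting each triple in turn, we obtain all $k$ with $k$ calls. Lemma 2 now gives the bound $16\sqrt{kT}+2k\le18\sqrt{kT}$. ∎

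## 4 ISOLATED VERTICES

The negative term in Theorem 1 means that the regret against $u$ can stay positive only if the average play is close to $u$. If $u$ is isolated, one more oracle call then identifies it exactly. Algorithm 2 attempts this at geometrically spaced times.

> **Algorithm 2: Anchored Online Frank-Wolfe with Rounding**
>
> 1. Simulate Algorithm 1 as in Theorem 1 with $\omega=0$. Denote its points by $x_t$.
> 2. After round $2^j$, for $j=0,1,\dots$, compute $\bar x_j=2^{-j}\sum_{t\le2^j}x_t$. Call the oracle to obtain $w_j\in\operatorname{argmax}_{v\in\mathcal K}\bar x_j^\top v$.
> 3. Let expert $j$ predict $x_t$ for $t\le2^j$, and $w_j$ afterwards.
> 4. Play the aggregate of Lemma 1, applied to the losses $f_t/(GL)$ with $\pi_j=2^{-j-1}$.

On round $t$, all experts with $2^j\ge t$ coincide. So only $O(\log t)$ distinct experts have to be stored and evaluated.

**Theorem 3.** *Let $\mathcal K\subseteq R\mathcal B$. Algorithm 2 makes at most two oracle calls per round and at most $T+\lceil\log_2T\rceil$ overall. For every $T$, its regret against every contact point $u$ is at most $14GL\sqrt T$. If $u$ is $\Delta$-isolated, then also*
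$$\mathcal R_T(u)\le\frac{1600\,G^4}{\alpha^3\Delta^2}.$$
*In particular, on every 0/1 polytope the regret against the best vertex is at most $1600\,G^4/\alpha^3$.*

The algorithm does not need to know $\Delta$ or $T$. Our guarantees can also be combined.

**Corollary 2.** *Let $\mathcal K\subseteq R\mathcal B$ and $T\ge2$. Each of the following is achieved by a single algorithm with one oracle call per round.*

*(i) The regret bounds of Theorem 3 up to an absolute constant, together with $\mathcal R_T=O(GL\,T^{2/3})$.*

*(ii) Simultaneously for all $u\in\mathcal K$,*
$$\mathcal R_T(u)=O\Big(GL\big(\sqrt{T\ln T}+\min\{1,\omega(u)/L\}^{2/3}\,T^{2/3}(\ln T)^{1/3}\big)\Big).$$

### 4.1 Proof of Theorem 3

*Proof of Theorem 3.* The count of calls is immediate. We may assume that $\mathcal K$ is not a singleton, so that $\Delta\le2$.

Let $j$ be the least index for which $2^j\ge T$ or $w_j=u$. Put $\tau=\min\{2^j,T\}$, so that $\tau/2\le2^{j-1}\le\tau$. Expert $j$ follows Algorithm 1 through round $\tau$, and plays $u$ in any remaining rounds. By Lemma 1, the cost of aggregation is at most
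$$4\ln2^{j+1}\le8\ln(2\sqrt\tau)\le6\sqrt\tau,$$
where we used $\ln x\le x/e$. Theorem 1 at horizon $\tau$ now bounds the regret of Algorithm 2 by
$$\mathcal R_T(u)\le14\sqrt\tau-\frac14\sum_{t=1}^\tau\|x_t-u\|^2.\tag{5}$$
This proves the first bound.

Suppose that $u$ is $\Delta$-isolated. If $j=0$, then (5) is at most $14\le1600/\Delta^2$. Otherwise, $w=w_{j-1}$ is an extreme point different from $u$. Write $\bar x=\bar x_{j-1}$. We have $\bar x^\top w\ge\bar x^\top u$ and $\|w\|\le R=\|u\|$. Therefore $\|w-\bar x\|\le\|u-\bar x\|$, and
$$\Delta\le\|w-u\|\le2\|\bar x-u\|.$$
By Jensen's inequality,
$$\sum_{t=1}^\tau\|x_t-u\|^2\ge2^{j-1}\|\bar x-u\|^2\ge\tau\Delta^2/8.$$
Thus (5) is at most $14\sqrt\tau-\tau\Delta^2/32\le1568/\Delta^2$. ∎

*Proof of Corollary 2.* Since $\mathcal K\subseteq x_1+2\mathcal B$, Theorem 1 with center $x_1$ and $\omega=2$ gives an algorithm $\mathcal A$ with $O(T^{2/3})$ regret against every point.

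For (i), aggregate $\mathcal A$ and Algorithm 2 by Lemma 1. Then apply Lemma 2 with $m=3$.

For (ii), aggregate $\mathcal A$ and the algorithms of Theorem 1 for $\omega=2^{1-i}$, $0\le i\le\lceil\log_2T\rceil$, with a uniform prior. There are $m=O(\ln T)$ experts. If $\omega(u)\le2$, some value of $\omega$ lies between $\omega(u)$ and $\max\{2\omega(u),2/T\}$. Otherwise we compare with $\mathcal A$. In either case, the regret at every horizon $t\le T$ is
$$O\big(\sqrt t+\min\{1,\omega(u)\}^{2/3}t^{2/3}+\ln m\big).$$
Lemma 2 completes the proof. ∎

## 5 LOWER BOUNDS

We now show that Theorems 1–3 are tight, even if the comparator is promised to be the best point in hindsight.

An *instance* consists of a set, an oracle for it, and losses satisfying (1), all fixed in advance. A *learner* is any measurable, possibly randomized, rule that makes one oracle call per round. It knows the numerical parameters and observes each loss in full, but accesses the set only through the oracle. As in [1, 12, 15], it must play feasible points almost surely on every instance. We use this requirement only on subsets of the hard sets.

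**Theorem 4.** *There is an absolute constant $\gamma>0$ with the following property. Let $0<R\le2L$ and $0\le\omega\le R/8$. Let $T$ and $L/\Delta$ exceed a threshold depending only on $R/L$, and let $n$ be sufficiently large. Then for every learner there are instances of each of the following kinds.*

*(a) $\mathcal K\subseteq R\mathcal B$, the point $x^*$ has spread $\omega$ and is the midpoint of two contact points, and*
$$\mathbb E[\mathcal R_T]\ge\gamma GL\big(\sqrt T+(\omega/L)^{2/3}T^{2/3}\big).$$

*(b) $x^*$ is a contact point of some ball of radius $R$ containing $\mathcal K$, and*
$$\mathbb E[\mathcal R_T]\ge\gamma GL\big(\sqrt T+(R/L)^{2/5}T^{3/5}\big).$$

*(c) $\mathcal K\subseteq R\mathcal B$, the point $x^*$ is a $\Delta$-isolated contact point, and*
$$\mathbb E[\mathcal R_T]\ge\gamma GL\min\{\sqrt T,(L/\Delta)^2\}.$$

By (a), a mixture of just two contact points can bring the exponent from $1/2$ back to $2/3$.

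For a learner that commutes with translations, the instance in (b) can be moved so that its ball is centered at the origin. This applies to OFW, started at an oracle answer, with line-search or any prescribed step-sizes. So no such tuning of OFW attains Theorem 1.

### 5.1 Proof of Theorem 4

All three parts use one family of instances. As in [15], a chain of points shares a walk with orthogonal steps, each point has a private direction, and a random rotation hides the chain. We displace the comparator from the end of the walk in a further direction $a$. This displacement determines which balls can enclose the set while touching the comparator.

**Lemma 4.** *Let $Q\le T/2$ be a positive integer and $0\le\omega\le1/4$. Suppose that $1/Q\le\varepsilon\le1/16$ and $Q\varepsilon^3\le1/100$. For all sufficiently large $n$ and every learner, there is an instance with $\mathbb E[\mathcal R_T]\ge Q\varepsilon/16$ and*
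$$\mathcal K=\operatorname{conv}\big(\{u+\omega b,\,u-\omega b\}\cup\mathcal W\big),\qquad u=x^*.$$
*Here $b$ is a unit vector orthogonal to $u$, and $\mathcal W$ is compact. The number $\|u\|^2$ depends only on $Q$ and $\varepsilon$, and is at most $\varepsilon/4$. For some unit vector $a$, every $w\in\mathcal W$ satisfies*
$$\|w\|^2\le\|u\|^2-\varepsilon/8+18Q\varepsilon^3,\qquad a^\top(u-w)\ge\sqrt\varepsilon/3.\tag{6}$$

*Proof.* **The set.** Put $M=\lceil16Q\varepsilon\rceil$, $N=\lceil Q/M\rceil$ and $i(t)=\lceil t/M\rceil$. Then $M\le17Q\varepsilon$ and $N\le1/(8\varepsilon)$. Draw a uniformly random orthonormal family $e_1,\dots,e_N,h_1,\dots,h_Q,a,b$, and define
$$p_t=\varepsilon\sum_{i\le i(t)}e_i+\varepsilon\sqrt M\,h_t\quad(t\le Q),\qquad u=\varepsilon\sum_{i\le N}e_i+\sqrt{\varepsilon/8}\;a.$$
Let $p_{Q+1}=u+\omega b$ and $p_{Q+2}=u-\omega b$.

To make the oracle favor earlier points, we surround them by small balls of decreasing radii. Put $\delta=\varepsilon^2/3$. Set $\delta_t=\delta(Q+1-t)/Q$ for $t\le Q$, and $\delta_{Q+1}=\delta_{Q+2}=0$. Define
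$$\mathcal K_t=\operatorname{conv}\bigcup_{j\le t}(p_j+\delta_j\mathcal B),\qquad\mathcal K=\mathcal K_{Q+2},\qquad\mathcal W=\bigcup_{j\le Q}(p_j+\delta_j\mathcal B).$$

We have $\|u\|^2=N\varepsilon^2+\varepsilon/8\le\varepsilon/4$. For $j\le Q$,
$$\|p_j\|^2\le\|u\|^2-\varepsilon/8+17Q\varepsilon^3,\qquad\|p_j-u\|^2\le\|u\|^2+17Q\varepsilon^3,\qquad a^\top p_j=0.$$
Moving $p_j$ by at most $\delta$ raises its squared norm by at most $3\delta\le Q\varepsilon^3$. Also, $\sqrt{\varepsilon/8}-\delta\ge\sqrt\varepsilon/3$. This proves (6). The same estimates show that
$$\|x\|\le\tfrac12\quad\text{and}\quad\|x-u\|\le\tfrac12\qquad\text{for all }x\in\mathcal K.\tag{7}$$

**The oracles.** Normalize each query $g$ to unit length, replacing a zero query by a fixed unit vector. The oracle $\mathcal O_t$ of $\mathcal K_t$ takes the least $j\le t$ minimizing $g^\top p_j-\delta_j$, and returns $p_j-\delta_jg$.

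This answer is an extreme point. The optimal face is the hull of the tied candidates. If $j\le Q$, the answer uniquely maximizes $h_j^\top x$ among them, because $\varepsilon\sqrt M>2\delta$. If $j>Q$, the face is a point or a segment, and the answer is an endpoint.

**The losses.** For $t\le Q$, let
$$f_t(x)=\ell_t^\top x+\tfrac12\|x\|^2,\qquad\ell_t=\frac14\Big(-e_{i(t)}+\frac1{\sqrt M}\sum_{j\le t:\ i(j)=i(t)}h_j\Big).$$
For $t>Q$, let $f_t(x)=\frac12\|x-u\|+\frac12\|x-u\|^2$. Since $\|\ell_t\|\le\sqrt2/4$, (7) shows that (1) holds on $\mathcal K$ and on each $\mathcal K_t$.

For $t\le Q$ we have $\|\nabla f_t(u)\|\le\sqrt2/4+1/8<1/2$. Each of the remaining $T-Q\ge Q$ losses has subdifferential $\frac12\mathcal B$ at $u$. Hence $u=x^*$.

By construction, $\ell_t^\top p_j=0$ for $j\le t\le Q$, while $\ell_t^\top u=-\varepsilon/4$. Therefore
$$f_t(x)-f_t(u)\ge-\frac\delta2+\frac\varepsilon4-\frac\varepsilon8\ge\frac\varepsilon9\qquad\text{for }t\le Q\text{ and }x\in\mathcal K_t.\tag{8}$$

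**Each call advances at most one step.** Consider an auxiliary run of $Q$ rounds in which the query $g_t$ of round $t$ is answered by $\mathcal O_t$. In this run, $g_t$ is a function of the learner's random seed, the vectors $h_j$ with $j<t$, and the vectors $e_i$ with $i\le i(t-1)$.

For $j>t$, the difference $p_j-p_t$ involves none of these vectors and has norm at most 1. Conditionally on them and on the seed, its direction is uniform in a subspace of dimension at least $n-2Q$. Thus
$$\mathbb E\big[(g_t^\top(p_j-p_t))^2\big]\le\frac1{n-2Q}.$$
By Chebyshev's inequality and a union bound, for sufficiently large $n$ the event
$$\mathcal E=\big\{|g_t^\top(p_j-p_t)|<\delta/Q\ \text{ for all }t\le Q\text{ and }t<j\le Q+2\big\}$$
has probability at least $1-\varepsilon/16$.

Since $\delta_t-\delta_j\ge\delta/Q$ for $j>t$, on $\mathcal E$ the index $t$ strictly beats every later index for the query $g_t$. So all oracles $\mathcal O_{t'}$ with $t'\ge t$ answer $g_t$ identically. By induction on the rounds, on $\mathcal E$ three runs agree through round $t$: the auxiliary run, the run on $\mathcal K$, and the run on $\mathcal K_t$ with the same losses and seed.

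The learner is almost surely feasible in the last of these runs. Hence, in the run on $\mathcal K$, almost surely on $\mathcal E$ we have $x_t\in\mathcal K_t$ for all $t\le Q$.

**The regret.** Rounds after $Q$ contribute nonnegative regret. Each earlier round contributes at least $\varepsilon/9$ on $\mathcal E$, by (8), and at least $-1/2$ otherwise, by (7). The expected regret is therefore at least
$$Q\Big(\big(1-\tfrac\varepsilon{16}\big)\tfrac\varepsilon9-\tfrac\varepsilon{32}\Big)\ge\frac{Q\varepsilon}{16}.$$
Some fixed orthonormal family attains this bound in expectation over the seed alone. ∎

It remains to choose $\varepsilon$ as large as each enclosing ball allows.

*Proof of Theorem 4.* For each choice below, the hypotheses of Lemma 4 and the inequality $\varepsilon\le R^2$ hold once $Q$ exceeds a threshold depending only on $R$.

*(a)* Take $Q=\lfloor T/2\rfloor$ and
$$\varepsilon=\max\Big\{\frac1{12\sqrt Q},\ \Big(\frac{\omega^2}{18Q}\Big)^{1/3}\Big\}.$$
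Then $Q\varepsilon/16$ has the required order, and $18Q\varepsilon^3\le\varepsilon/8+\omega^2$. By (6), $\mathcal K\subseteq R_0\mathcal B$, where $R_0^2=\|u\|^2+\omega^2\le R^2$. The points $u\pm\omega b$ are contact points of this ball.

To obtain radius exactly $R$, append a constant coordinate equal to $\sqrt{R^2-R_0^2}$, which the losses ignore. This preserves the spreads. The constant depends only on the parameters, so a learner for the lifted instances induces a learner for the original ones. We apply Lemma 4 to the induced learner.

*(b)* Apply Lemma 4 with $\omega=0$, $Q=\lfloor T/2\rfloor$ and $\varepsilon=(R/(54Q))^{2/5}$. Put $c=-\frac R2a$. For $w\in\mathcal W$, (6) gives
$$\|w-c\|^2-\|u-c\|^2=\|w\|^2-\|u\|^2-R\,a^\top(u-w)\le18Q\varepsilon^3-R\sqrt\varepsilon/3=0.$$
So $u$ is a contact point of an enclosing ball of radius $\|u-c\|\le\sqrt\varepsilon/2+R/2\le R$. Enlarge this ball to radius $R$, keeping it tangent at $u$. The regret is $\Omega(R^{2/5}T^{3/5})$, and $R^{2/5}T^{3/5}\ge\sqrt T$ when $T\ge R^{-4}$.

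*(c)* Apply Lemma 4 with
$$\omega=0,\qquad Q=\big\lfloor\min\{T/2,\,(108\Delta^2)^{-2}\}\big\rfloor,\qquad\varepsilon=\frac1{12\sqrt Q}\ge9\Delta^2.$$
After lifting as in (a), $u$ is a contact point of $R\mathcal B$. Every other extreme point comes from $\mathcal W$, so by (6) its distance from $u$ is at least $\sqrt\varepsilon/3\ge\Delta$. The expected regret is at least $\sqrt Q/192$. ∎

## 6 DISCUSSION

For strongly convex losses, the cost of avoiding projections depends on where the comparator lies. The optimal exponent is $2/3$ for comparators of constant spread, $3/5$ on an unknown enclosing sphere, and $1/2$ on a known one. Against isolated contact points, including all vertices of 0/1 polytopes, the regret is bounded.

Our lower bounds need a dimension that grows with the parameters, and the hard sets are not 0/1 polytopes. We therefore do not know whether $G^4/\alpha^3$ is optimal for 0/1 polytopes, or whether Corollary 1 is optimal for the nuclear norm ball. We also leave open whether the logarithmic factors in Corollary 2(ii) are necessary when the spread is unknown.

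## A MISSING PROOFS

### A.1 Proof of Lemma 1

Let $x$ be the weighted average played on round $t$. For $y\in\mathcal K$, put $\xi(y)=\frac14\nabla f_t(x)^\top(y-x)$. Then $|\xi(y)|\le\|y-x\|/4\le1/2$. By (1),
$$\tfrac14f_t(y)\ge\tfrac14f_t(x)+\xi(y)+\xi(y)^2.$$
Since $e^{-\xi-\xi^2}\le1-\xi$ for $|\xi|\le1/2$, we obtain
$$e^{-f_t(y)/4}\le e^{-f_t(x)/4}\big(1-\xi(y)\big).$$

Average this over $y=x_t^j$ with the current weights, under which $\xi$ has mean zero. The total weight
$$Z_t=\sum_j\pi_j\exp\Big(-\frac14\sum_{i<t}f_i(x_i^j)\Big)$$
therefore satisfies $Z_{t+1}\le Z_te^{-f_t(x)/4}$. Multiply these inequalities over $t$, use $Z_1=1$, and bound $Z_{T+1}$ from below by its $j$-th term. ∎

### A.2 Proof of Lemma 2

Divide the rounds into blocks of length $m$. Run two copies of the algorithm from the same starting point, one on the odd blocks and one on the even blocks. A copy plays a single point throughout its block and then receives the average of that block's losses, which satisfies (1). It makes its at most $m$ oracle calls during the following block, one per round, while the other copy plays.

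Each copy completes at most $T/m$ blocks, and so contributes at most $mB_u(T/m)$ to the regret against $u$. An incomplete final block contributes at most $2m$. ∎
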